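# The Finite-Letter Cost of Independent Encoders in Distributed Source Coding and Multiple Description Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu characterized the rate-distortion region of a one-hop source network by two multi-letter formulas. Encoders of a common source use conditionally independent test channels in one formula and may cooperate in the other. For finite-alphabet memoryless sources, this paper determines the extra rate that $n$-letter independent test channels need in order to reach a single-letter cooperative point. For every network, either the two $n$-letter regions always coincide, or the worst-case order of the extra rate is exactly $n^{-1/2}$. For two descriptions without side information, the extra rate is at most $(1+o(1))(\log n)/(2n)$. This bound is attained at a boundary point for every nonconstant source under Hamming distortion, and by the minimum sum rate of a quaternary source. At that boundary point we also find the effect of allowing $\kappa$ bits of cooperation per block. The main tool is a redundancy converse that applies to stochastic test channels.

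## I. Introduction

This paper studies the rate that is lost, at a finite number of letters, when encoders of the same source must use conditionally independent test channels.

Muramatsu [1] treats distributed source coding, multiple description coding, and coding with decoder side information as a single problem, and gives two multi-letter formulas for its region. The first extends the Berger–Tung region: each encoder draws its auxiliary variable independently, given its source. The second extends the El Gamal–Cover region [2]: encoders with a common source draw their variables jointly. The main theorem of [1] states that the formulas agree. Its proof passes through codes of unbounded length, so it leaves open whether they agree at $n$ letters and how fast their difference vanishes.

With one letter, independent encoding is known to lose rate; see [3] and its references. With $n$ letters, cooperation can be imitated by making each output a function of the source and shared randomness. The cost of doing so is well understood. Li and El Gamal [4] bounded it by $\log n+O(1)$ bits per block. Sriramu and Wagner [5] and Flamich, Sriramu, and Wagner [6] showed that it is $(\frac12+o(1))\log n$ for nonsingular channels. The corresponding redundancy of lossy source coding was studied in [7] and recently in [8], [9].

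These converses require the output to be a function of the source and shared randomness. An independent encoder need not be of this kind, and a memoryless test channel has no redundancy at all. A lower bound for our problem must therefore exclude every intermediate degree of randomness. We know of no earlier bound that does so.

We prove the following for finite-alphabet memoryless sources.

- All networks are classified (Theorem 1). Either cooperation never helps at any $n$, or the worst-case extra rate has order exactly $n^{-1/2}$.
- If every codeword is heard alone by some decoder without side information, then $\kappa$ bits of cooperation per block leave a cost of at most $(\log\frac{\sqrt n}{1+\kappa})^++O(\log\log n)$ bits per block (Theorem 2).
- This bound is tight for every $\kappa$ at a boundary point of the two-description problem, under conditions that cover every nonconstant source at small Hamming distortion. For $\kappa=0$ we also find the exact tradeoff between the $\log n$ term and the second side distortion (Theorem 3).
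- For a quaternary source, independence raises the minimum sum rate by $(1+o(1))(\log n)/(2n)$ (Theorem 4).

The last two results rest on Theorem 5. It says that, at a regular distortion level, any predictability of a test channel's output that is visible in a joint type costs as much redundancy as complete determinism.

These results compare the two formulas of [1] with each other. They do not address whether the single-letter cooperative region is optimal in general.

Section II fixes notation. Section III defines the regions and states the results for general networks, and Section IV treats two descriptions. Section V proves the converses, Section VI constructs the test channels, and Section VII proves Theorem 5.

## II. Definitions and Notations

All alphabets are finite and logarithms are to base 2. We write $\mu$ for the law of the variables under discussion, $\mathrm{KL}$ for divergence, and $\|\cdot\|$ for the $\ell_1$ norm. The joint type of $(X^n,Z^n)$ is $\Pi_{XZ}$, and similarly for other sequences. If $\nu$ is a distribution of $(x,a)$ and $F(z|x)$ is a channel, then $\nu\circ F$ denotes $\nu(x,a)F(z|x)$. Let $t^+\equiv\max\{t,0\}$ and
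$$\phi(n,\kappa)\equiv\Big(\log\frac{\sqrt n}{1+\kappa}\Big)^+ .$$

The letter $c$ denotes a positive constant that may change between occurrences. Constants, including those in $O(\cdot)$, may depend on single-letter data but not on $n$ or $\kappa$. Facts (F1)–(F5) are collected in Appendix A.

**Definition 1.** Let $X$ have a full-support distribution $P$. A level $D$ of a distortion measure $d$ on $\mathcal X\times\mathcal Z$ is *regular* if there are a full-support distribution $q$ on $\mathcal Z$ and a channel $V$ from $\mathcal Z$ to $\mathcal X$ such that:

- $q\circ V$ has $X$-marginal $P$ and expected distortion $D$;
- $\log V(x|z)=\alpha(x)-\lambda d(x,z)$ for a real function $\alpha$ and some $\lambda>0$;
- the vectors $V(\cdot|z)$, $z\in\mathcal Z$, are linearly independent.

We then put $F(z|x)\equiv q(z)V(x|z)/P(x)$, and $R(D)\equiv I(X;Z)$ under $q\circ V$.

Let $W$ be jointly distributed with $X^n\sim P^n$, and let $Z^n$ be a function of $W$. Define
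$$Q(w,x^n)\equiv\mu(w)V^n(x^n|z^n(w)),\qquad \Delta\equiv\mathrm{KL}(\mu_{WX^n}\|Q).\tag{1}$$
Write $d^{(n)}$ for the per-letter average of $d$. Since $\Delta=-H(X^n|W)-nE\alpha(X)+n\lambda E d^{(n)}$, we have
$$0\le\Delta\le I(X^n;W)-nR(D)\quad\text{whenever }Ed^{(n)}\le D.\tag{2}$$
In particular, $R(D)$ is the value of the rate-distortion function.

## III. Finite-Letter Regions with Limited Cooperation

A *network* consists of a set $\mathcal I$ of encoders, a partition $\mathfrak S$ of $\mathcal I$ into groups, and a set $\mathcal J$ of decoders. The encoders in group $\mathcal S$ observe $X^n_{\mathcal S}$. Decoder $j$ hears the encoders in $\mathcal I_j\subset\mathcal I$ and observes $Y_j^n$.

An *instance* specifies the law of the memoryless source $(X_{\mathfrak S},Y_{\mathcal J})$. It also gives each decoder $j$ a set $\mathcal K_j$ of reproductions, with distortion measures $d_k(x_{\mathfrak S},y_{\mathcal J},z_k)$.

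### A. Information-Theoretical Definition

**Definition 2.** For $\kappa\in[0,\infty]$, let $\mathcal R_n(\kappa)$ be the set of nonnegative vectors $(R_{\mathcal I},D_{\mathcal K})$ for which there exist:

- a variable $T$ independent of the sources;
- variables $W_{\mathcal S}=(W_i)_{i\in\mathcal S}$, drawn from $(X_{\mathcal S}^n,T)$ independently for different groups;
- reproductions $Z_k^n$, $k\in\mathcal K_j$, that are functions of $(W_{\mathcal I_j},Y_j^n,T)$ and satisfy $Ed_k^{(n)}\le D_k$;
- numbers $r_i\ge0$,

such that, for all $\mathcal S'\subset\mathcal S\in\mathfrak S$, $j\in\mathcal J$, and $\mathcal I'\subset\mathcal I_j$,
$$n\sum_{i\in\mathcal S'}r_i\le H(W_{\mathcal S'}|X_{\mathcal S}^n,T),\tag{3}$$
$$n\sum_{i\in\mathcal I'}[r_i+R_i]\ge H(W_{\mathcal I'}|W_{\mathcal I_j\setminus\mathcal I'},Y_j^n,T),\tag{4}$$
$$\sum_{\mathcal S\in\mathfrak S}\Big[\sum_{i\in\mathcal S}H(W_i|X_{\mathcal S}^n,T)-H(W_{\mathcal S}|X_{\mathcal S}^n,T)\Big]\le\kappa.\tag{5}$$

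The regions $\mathcal R_n(0)$ and $\mathcal R_n(\infty)$ are those of Definitions 3 and 4 of [1], evaluated on auxiliary variables that are i.i.d. over blocks of $n$ letters, with time sharing. Each $\mathcal R_n(\kappa)$ is convex.

Conditions (3)–(5) imply
$$n\sum_{i\in\mathcal I'}R_i\ge I(X^n_{\mathfrak S};W_{\mathcal I'}|W_{\mathcal I_j\setminus\mathcal I'},Y_j^n,T)-\kappa.\tag{6}$$
The term $\kappa$ can be dropped if no group meets both $\mathcal I'$ and $\mathcal I_j\setminus\mathcal I'$. When $\kappa=0$, (6) is also sufficient for (3) and (4): take $nr_i=H(W_i|X_{\mathcal S}^n,T)$ for $i\in\mathcal S$.

For $p=(R_{\mathcal I},D_{\mathcal K})\in\mathcal R_1(\infty)$, define the *gap*
$$\delta_n(p;\kappa)\equiv\inf\{\delta\ge0:\ ((R_i+\delta)_{i\in\mathcal I},D_{\mathcal K})\in\mathcal R_n(\kappa)\}.$$
Independent repetition gives $\delta_{tn}(p;0)\le\delta_n(p;0)$. Hence a gap that is positive for all large $n$ is positive for every $n$.

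### B. Main Theorems

The *audience* of encoder $i$ is $\{j:i\in\mathcal I_j\}$. A network is *separated* if any two encoders in the same group have equal or disjoint audiences.

**Theorem 1.**

1. In a separated network, $\mathcal R_n(0)=\mathcal R_n(\infty)$ for every instance and every $n$.
2. In every network and instance, $\delta_n(p;0)=O(n^{-1/2})$ for each $p\in\mathcal R_1(\infty)$.
3. Every network that is not separated has an instance with binary sources and a point $p\in\mathcal R_1(\infty)$ such that $n|\mathcal I|\,\delta_n(p;\kappa)\ge c\sqrt n-\kappa$ for all large $n$ and all $\kappa$.

**Theorem 2.** Assume that for each encoder $i$ there is a decoder $j$ with $\mathcal I_j=\{i\}$ and constant $Y_j$. Then for each $p\in\mathcal R_1(\infty)$, uniformly in $\kappa$,
$$n\delta_n(p;\kappa)\le\phi(n,\kappa)+O(\log\log n).$$

*Proof.* The three parts of Theorem 1 are shown in Sections VI-A, VI-B, and V-A, respectively. Theorem 2 is shown in Section VI-C. ∎

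**Remark 1.** Part 3 concerns the formula for a fixed network. The loss arises because (4) makes a decoder recover every variable it hears, including those it does not need. Splitting a codeword into virtual codewords changes the network and is not covered by part 3.

## IV. Multiple Description Coding Revisited

Let two encoders observe one source $X\sim P$. Let decoders $1$, $2$, and $12$ hear $\{1\}$, $\{2\}$, and $\{1,2\}$, with no side information. Points are written $(R_1,R_2,D_1,D_2,D_{12})$. Theorem 2 applies to this network.

### A. No Excess Sum Rate

We first consider the no-excess-rate setting of [10], with a lossless central decoder. Let $D_1$ be a regular level of $d_1$, let $d_2$ be arbitrary, and let $d_{12}$ be the Hamming distortion on $\mathcal X$. Put $R_1^*\equiv R(D_1)$ and $R_2^*\equiv H(X)-R(D_1)$.

Let $D^{\rm co}$ be the minimum of $Ed_2(X,Z_2)$ over laws in which $(Z_1,X)\sim q\circ V$ and $Z_2$ is independent of $Z_1$. Let $D^{\rm in}$ be the same minimum under the additional condition $Z_1\leftrightarrow X\leftrightarrow Z_2$.

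**Theorem 3.** In this setting, assume that $D^{\rm co}<D^{\rm in}$.

1. The point $p^*\equiv(R_1^*,R_2^*,D_1,D^{\rm co},0)$ belongs to $\mathcal R_1(\infty)$, and, uniformly in $\kappa$,
$$n\delta_n(p^*;\kappa)=\phi(n,\kappa)+O(\log\log n).$$
2. Fix $\theta\ge0$. Consider the values $D_2$ for which some sequence $\epsilon_n\to0$ satisfies
$$\Big(R_1^*+(\theta+\epsilon_n)\frac{\log n}n,\ R_2^*+\epsilon_n,\ D_1,\ D_2+\epsilon_n,\ \epsilon_n\Big)\in\mathcal R_n(0)$$
for all large $n$. The least such value is
$$D^{\rm in}-\min\{1,2\theta\}\,[D^{\rm in}-D^{\rm co}].$$

*Proof.* The converse is shown in Section V-B, and the direct part in Section VI-D. ∎

**Example 1.** Let $m\equiv|\mathcal X|\ge2$, let all measures be Hamming, and let $0<D_1<(m-1)\min_xP(x)$. This level is regular: $V$ is the symmetric channel with error probability $D_1$, and
$$q(z)=\frac{P(z)-D_1/(m-1)}{1-D_1-D_1/(m-1)} .$$
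The matrix $F$ is invertible, so the conditions defining $D^{\rm in}$ force $Z_2$ to be independent of $X$. Hence $D^{\rm in}=1-\max_xP(x)$.

Let $x_0$ be a most likely letter and let $x_1\ne x_0$. Since $V>0$, there is a randomized event contained in $\{X=x_1\}$ whose conditional probability is the same number $\eta>0$ for every value of $Z_1$. Put $Z_2=x_1$ on this event and $Z_2=x_0$ elsewhere. This gives $D^{\rm co}\le D^{\rm in}-\eta$, so Theorem 3 applies to every nonconstant source.

**Example 2.** For the uniform binary source in Example 1, independence gives $\Pr(Z_1\ne Z_2)=\frac12$. The triangle inequality then gives $D^{\rm co}\ge\frac12-D_1$. Equality holds if $X$ agrees with $Z_1,Z_2$ when they agree, and equals $Z_2$ with probability $2D_1$ otherwise. The tradeoff in Theorem 3 is therefore
$$D_2=\tfrac12-\min\{1,2\theta\}\,D_1 .$$
Thus the second description is useless on its own unless the first spends order $\log n$ extra bits. It becomes fully useful at $\frac12\log n$ bits.

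### B. Minimum Sum Rate

The loss is not confined to points where $R_1$ is minimal.

**Theorem 4.** Let $X$ be uniform on $\{0,1\}^2$. Let $d_i$ be the Hamming distortion on the $i$-th bit, and let $d_{12}$ be the Hamming distortion on the whole letter. Fix $D\in(0,\frac34)$ and the distortions $D_1=D_2=2D/3$, $D_{12}=D$. Let $R(D)$ be the rate-distortion function for $d_{12}$. Then the infimum of $R_1+R_2$ equals $R(D)$ in $\mathcal R_n(\infty)$ for every $n$, whereas in $\mathcal R_n(0)$ it equals
$$R(D)+\frac{\log n}{2n}+O\Big(\frac{\log\log n}n\Big).$$

*Proof.* The converse is shown in Section V-C, and the direct part in Section VI-D. ∎

## V. Proof of Converse

The logarithmic lower bounds come from the next theorem, which is proved in Section VII. In it, $A^n$ is a guess of the output $Z^n$, and $\beta$ measures the help that the guesser receives.

**Theorem 5.** Let $P,q,V,F$ be as in Definition 1, let $\mathcal A$ be a finite set, and let $\varepsilon>0$. There is a constant $c_\varepsilon$ with the following property for all $n\ge2$. Let $X^n\sim P^n$, $W$, and $A^n\in\mathcal A^n$ be jointly distributed, and let $U$ and $Z^n$ be functions of $W$. Define $\Delta$ by (1), and put
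$$\beta\equiv I(X^n;U)+I(W;A^n|X^n,U),\qquad \tau\equiv\Pr\big(\|\Pi_{XAZ}-\Pi_{XA}\circ F\|>\varepsilon\big).$$
Then
$$\Delta\ge\tau\,\phi(n,\beta)-4\log\log n-c_\varepsilon .$$

**Remark 2.** Suppose that $|\mathcal Z|\ge2$, that $U$ is independent of $X^n$, and that $W$ is a function of $(X^n,U)$. Then $A^n=Z^n$ gives $\beta=0$, and $\tau=1$ for small $\varepsilon$. This recovers the familiar $\frac12\log n$ term. Theorem 5 gives the same term for a stochastic channel, as soon as the joint type with an unaided guess differs from the memoryless one with high probability.

### A. Proof of Theorem 1, Part 3

There are encoders $i,i'$ in one group and decoders $j,j'$ such that $j'$ hears both encoders and $j$ hears $i$ but not $i'$. Define the instance as follows.

- The source of this group is a uniform bit $X$. All other encoder sources are constant.
- Decoder $j'$ observes $Y\equiv X\oplus N$, where $N$ is an independent Bernoulli$(1/4)$ bit. It must reproduce $X$ with zero Hamming distortion.
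- Decoder $j$ has no side information, and the remaining decoders observe $X$. These decoders have no demands.

Put $h\equiv H(N)$. Let $p$ have $R_i=h$ and all other rates zero.

To see that $p\in\mathcal R_1(\infty)$, let $N'$ be an independent copy of $N$. Take $W_i=N'$, $W_{i'}=(N',X)$, and $r_{i'}=h$, with all other variables constant and all other $r$'s zero. Condition (3) is immediate. At decoder $j'$, condition (4) reads $h\ge0$, $h\ge H(X|Y)$, and $2h\ge H(N')+H(X|Y)$. At any other decoder, its right side is at most $h$, and is zero unless $\mathcal I'$ contains $i$ or $i'$. So (4) holds.

Now suppose that adding $\delta$ to every rate gives a point of $\mathcal R_n(\kappa)$. Put $W\equiv(T,W_{\mathcal I_j\cap\mathcal I_{j'}})$. Apply (6) at $j$ with $\mathcal I'=\mathcal I_j$, and at $j'$ with $\mathcal I'=\mathcal I_{j'}\setminus\mathcal I_j$. Since $j'$ recovers $X^n$,
$$I(X^n;W)\le nh+n|\mathcal I_j|\delta,\qquad H(X^n|W,Y^n)\le n|\mathcal I_{j'}\setminus\mathcal I_j|\delta+\kappa .$$

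Let $\imath(\cdot\,;\cdot)$ denote information density, and let $\imath_N\equiv-\log\mu(N^n)$. Bayes' rule gives
$$\imath_N-\imath(X^n;W)=\log\frac1{\mu(X^n|W,Y^n)}-\imath(Y^n;W).$$
The noise is independent of $(X^n,W)$. Jensen's inequality and (F1) therefore give
$$E\big(\imath_N-I(X^n;W)\big)^+\le E\big(\imath_N-\imath(X^n;W)\big)^+\le H(X^n|W,Y^n)+1 .$$
Hence $n|\mathcal I|\delta+\kappa+1\ge E(\imath_N-nh)^+$. By the central limit theorem, the right side is at least $c\sqrt n$ for large $n$. ∎

### B. Converse of Theorem 3

**Lemma 1.** Let $X^n\sim P^n$, $U$, $W_1$, $W_2$ be jointly distributed. Let $Z_i^n$ be a function of $(U,W_i)$, with $Ed_1^{(n)}\le D_1$. Put
$$u\equiv I(X^n;U,W_1)-nR_1^*,\qquad v\equiv I(X^n;U)+I(W_1;W_2|U),$$
$$\beta\equiv I(X^n;U)+I(W_1;W_2|X^n,U).$$
For every $\varepsilon>0$ there is $\tau\in[0,1]$ such that
$$u\ge\tau\phi(n,\beta)-4\log\log n-c_\varepsilon,\tag{7}$$
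$$Ed_2^{(n)}\ge D^{\rm co}+(1-\tau)[D^{\rm in}-D^{\rm co}-c\varepsilon]-c\gamma,\tag{8}$$
where $\gamma\equiv\sqrt{(u+v+1)/n}$ and $c$ does not depend on $\varepsilon$.

*Proof.* Apply Theorem 5 with $W=(U,W_1)$, $Z^n=Z_1^n$, and $A^n=Z_2^n$. By (2), $\Delta\le u$. Since $\phi$ is nonincreasing in its second argument, (7) follows.

Next, define
$$e\equiv\|\Pi_{Z_1X}-q\circ V\|+\|\Pi_{Z_1Z_2}-q\times\Pi_{Z_2}\|.$$
We show that $Ee\le c\gamma$. By (F3), with reference law $Q$,
$$E\|\Pi_{Z_1X}-\Pi_{Z_1}\circ V\|\le c\gamma .$$
Also $E\|\Pi_X-P\|\le c/\sqrt n$. Linear independence of the $V(\cdot|z)$ gives $E\|\Pi_{Z_1}-q\|\le c\gamma$. This bounds the first term of $e$.

For the second term, draw $\tilde X^n$ from $\mu_{X^n|UW_1}$, independently of everything else given $(U,W_1)$. Then $\tilde X^n\sim P^n$ and $I(\tilde X^n;U,W_2)\le v$. We apply (F3) with two reference laws.

- If $\tilde X^n$ is made independent of $(U,W_2)$, the divergence is at most $v$. So $\Pi_{\tilde XZ_2}$ is within expected distance $c\gamma$ of $P\times\Pi_{Z_2}$.
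- If $\tilde X^n$ is drawn from $V^n(\cdot|Z_1^n)$, the divergence is $\Delta$. So $\Pi_{\tilde XZ_2}$ is within expected distance $c\gamma$ of $\sum_{z_1}\Pi_{Z_1Z_2}(z_1,\cdot)V(\cdot|z_1)$.

Subtracting these gives
$$E\sum_{z_2}\Big\|\sum_{z_1}\big[\Pi_{Z_1Z_2}(z_1,z_2)-q(z_1)\Pi_{Z_2}(z_2)\big]V(\cdot|z_1)\Big\|\le c\gamma .$$
Linear independence now bounds the second term of $e$.

The constraints that define $D^{\rm co}$ and $D^{\rm in}$ are linear in the joint law. By (F5), we always have $d_2^{(n)}\ge D^{\rm co}-ce$. On the event $\|\Pi_{XZ_2Z_1}-\Pi_{XZ_2}\circ F\|\le\varepsilon$, which has probability $1-\tau$, we also have $d_2^{(n)}\ge D^{\rm in}-c\varepsilon-ce$. Taking expectations gives (8). ∎

For a point of $\mathcal R_n(\kappa)$, apply the lemma with $U=T$. Then $u\le n[R_1-R_1^*]$ and $\beta\le\kappa$. Conditions (3) and (4) give
$$\begin{aligned}n[R_1+R_2]&\ge H(W_1|T)+H(W_2|T)-H(W_1,W_2|X^n,T)\\&=I(X^n;W_1,W_2|T)+v.\end{aligned}\tag{9}$$

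*Part 1.* Suppose that adding $\delta$ to both rates of $p^*$ gives a point of $\mathcal R_n(\kappa)$. We may assume that $n\delta\le\log n$. Then $u\le n\delta$. The central decoder is lossless, so (9) gives $v\le2n\delta$.

Fix $\varepsilon$ with $c\varepsilon=[D^{\rm in}-D^{\rm co}]/2$. Since $Ed_2^{(n)}\le D^{\rm co}$, (8) gives $1-\tau=O(\sqrt{(\log n)/n})$. Then (7) gives $n\delta\ge\phi(n,\kappa)-O(\log\log n)$.

*Part 2.* Here $u\le(\theta+o(1))\log n$, and $v=o(n)$ by (9) and Fano's inequality. Since $\phi(n,0)=\frac12\log n$, (7) gives $\limsup\tau\le\min\{1,2\theta\}$. In (8), let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Remark 3.** A common variable that depends on the source does not remove this loss. Consider the $n$-letter Zhang–Berger region [11], [1, Example 4], with common variable $U$ and the condition $W_1\leftrightarrow(X^n,U)\leftrightarrow W_2$. Its constraints include
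$$nR_1\ge I(X^n;U,W_1),\qquad n[R_1+R_2]\ge I(X^n;U,W_1,W_2)+v .$$
If the rates of $p^*$ are raised by $\delta$, these give $u\le n\delta$ and $\beta\le v\le2n\delta$. The argument for Part 1 again yields $n\delta\ge\frac12\log n-O(\log\log n)$. In contrast, the same Markov condition costs nothing in the Heegard–Berger region [1, Remark 3].

### C. Converse of Theorem 4

By Example 1, $D$ is a regular level of $d_{12}$, and $F$ is the quaternary symmetric channel. Put $W\equiv(T,W_1,W_2)$, $Z^n\equiv Z_{12}^n$, and $U\equiv T$. By (2) and (9),
$$0\le\Delta\le n[R_1+R_2-R(D)].$$
This proves the lower bound for $\kappa=\infty$. Now let $\kappa=0$. We may assume that the right side is at most $\log n$. Put $\gamma\equiv\sqrt{(\log n)/n}$.

Let $\eta_i$ be the fraction of positions at which $Z_i^n$ differs from the $i$-th bit of $Z^n$. Under $Q$, the mean of $d_i^{(n)}$ given $W$ is $2D/3+(1-4D/3)\eta_i$. Since $Ed_i^{(n)}\le2D/3$, (F3) gives $E\eta_i\le c\gamma$. As in Lemma 1, $E\|\Pi_{XZ}-P\circ F\|\le c\gamma$. Hence
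$$E\|\Pi_{XZ_1Z_2}-P\circ F\|\le c\gamma .$$

Redraw $W_2$ independently given $(X^n,T)$, and let $A^n$ be the resulting output of decoder 2. Then $\beta=0$ in Theorem 5. Because $\kappa=0$, the triple $(X^n,Z_1^n,A^n)$ has the same law as $(X^n,Z_1^n,Z_2^n)$. Let $\Pi'$ be the joint type of $X^n$, the first bits of $Z^n$, and $A^n$. We obtain
$$E\|\Pi'-P\circ F\|\le c\gamma .\tag{10}$$

Let $F_1$ be the first-bit marginal of $F$. Let $\mathcal M$ be the compact set of laws of the form $\nu(x,a)F_1(z_1|x)$. It does not contain $P\circ F$, because under $F$ both bits are wrong with probability $D/3\ne(2D/3)^2$. Let $2\varepsilon$ be the distance from $P\circ F$ to $\mathcal M$.

If $\|\Pi_{XAZ}-\Pi_{XA}\circ F\|\le\varepsilon$, then $\Pi'$ is within $\varepsilon$ of $\mathcal M$, and so is at least $\varepsilon$ from $P\circ F$. By (10), this has probability $O(\gamma)$. Thus $\tau=1-O(\gamma)$, and Theorem 5 gives $\Delta\ge\frac12\log n-O(\log\log n)$. ∎

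## VI. Construction of Test Channels

### A. Proof of Theorem 1, Part 1

Take a point of $\mathcal R_n(\infty)$. Divide each group into *classes* of encoders with equal audiences. A decoder hears a union of classes, at most one from each group. Therefore (6) holds without the term $\kappa$ whenever $\mathcal I'$ is a union of classes.

Redraw the variables of different classes independently, given the sources and $T$, keeping the conditional law of each class. The joint law of the sources, $T$, and $W_{\mathcal I_j}$ is unchanged for every $j$.

In each class, independently, choose an owner $i$ with probability proportional to $R_i$ (arbitrarily if all its rates vanish). Append these choices to $T$. Give the owner all the variables of its class, and give the other encoders constants. The new variables satisfy (5) with $\kappa=0$.

For any $\mathcal I'\subset\mathcal I_j$, the new mutual information in (6) is the average of the old one over the union of those classes whose owner lies in $\mathcal I'$. It is therefore at most $n$ times the expected total rate of these classes, which is $n\sum_{i\in\mathcal I'}R_i$. The distortions are unchanged. ∎

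### B. Proof of Theorem 1, Part 2

We use hash constraints as in [1] and [12], but allow the hash values to depend slightly on the source.

Let $(T_0,W_{\mathcal I},r_{\mathcal I})$ witness $p\in\mathcal R_1(\infty)$, and take $n$ i.i.d. copies. Put $b_i\equiv\lceil nr_i\rceil$ and $b(\mathcal I')\equiv\sum_{i\in\mathcal I'}b_i$. Let $f_i:\mathcal W_i^n\to\{0,1\}^{b_i}$ be independent, uniformly random functions, and put $C_i\equiv(f_i,f_i(W_i^n))$.

First we bound the dependence of the hashes on the source. Two tuples that agree exactly on $\mathcal S'$ collide with probability $2^{-b(\mathcal S\setminus\mathcal S')}$. Jensen's inequality over the functions gives
$$\begin{aligned}I(X_{\mathcal S}^n;C_{\mathcal S}|T_0^n)&\le b(\mathcal S)-H\big((f_i(W_i^n))_{i\in\mathcal S}\,\big|\,X_{\mathcal S}^n,T_0^n,f_{\mathcal S}\big)\\&\le E\log\sum_{\mathcal S'\subset\mathcal S}2^{b(\mathcal S')}\mu(W_{\mathcal S'}^n|X_{\mathcal S}^n,T_0^n)=O(\sqrt n).\end{aligned}\tag{11}$$
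The last step holds because the logarithm of each summand has variance $O(n)$ and, by (3), mean at most $|\mathcal S|$.

Next, fix $\mathcal I'\subset\mathcal I_j$ and put $G\equiv(W^n_{\mathcal I_j\setminus\mathcal I'},Y_j^n,T_0^n)$. For $\mathcal I''\subset\mathcal I'$, let
$$\Lambda_{\mathcal I''}\equiv\big\lceil-\log\mu(W^n_{\mathcal I''}|W^n_{\mathcal I'\setminus\mathcal I''},G)\big\rceil .$$
The vector $\Lambda$ of these integers has entropy $O(\log n)$. Given $G$, at most $2^{\Lambda_{\mathcal I''}}$ tuples have the same $\Lambda$ as $W_{\mathcal I'}^n$ and differ from it exactly on $\mathcal I''$. Each has the same hashes with probability $2^{-b(\mathcal I'')}$. Bounding entropy by the logarithm of the list size gives
$$H(W_{\mathcal I'}^n|G,C_{\mathcal I'})\le H(\Lambda)+E\log\sum_{\mathcal I''\subset\mathcal I'}2^{\Lambda_{\mathcal I''}-b(\mathcal I'')}\le n\sum_{i\in\mathcal I'}R_i+O(\sqrt n),\tag{12}$$
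where the last step uses (4) and $R_i\ge0$.

Apply (F4) to $(X_{\mathcal S}^n,C_{\mathcal S})$, conditionally on $T_0^n$ and independently for each group. This makes $C_{\mathcal S}$ a function of $X_{\mathcal S}^n$ and shared randomness. By (11), its entropy given that randomness is $O(\sqrt n)$. Generate $W_{\mathcal S}^n$ from $(X_{\mathcal S}^n,C_{\mathcal S},T_0^n)$ using further shared randomness. Let $T$ consist of $T_0^n$ and all this randomness.

The joint law of the sources, $T_0^n$, $C_{\mathcal I}$, and $W^n_{\mathcal I}$ is unchanged, so the distortions are unchanged. Each $W_i^n$ is now a function of its source and $T$, so (5) holds with $\kappa=0$. Finally, by (12),
$$H(W_{\mathcal I'}^n|G,T)\le H(C_{\mathcal I}|T)+H(W_{\mathcal I'}^n|G,C_{\mathcal I'})\le n\sum_{i\in\mathcal I'}R_i+O(\sqrt n).$$
This is (4) with all $r_i=0$ and rates raised by $O(n^{-1/2})$. ∎

### C. Proof of Theorem 2

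The next lemma removes all but $K$ bits of the randomness of a channel. The case $K=0$ is essentially due to [5], from which we take the idea of quantizing a log-likelihood.

**Lemma 2.** Let $(A^n,B^n)$ be i.i.d. copies of $(A,B)$, and let $K\ge0$. There is a finite variable $T$, jointly distributed with them and independent of $A^n$, such that
$$H(B^n|A^n,T)\le K,\qquad I(A^n;B^n|T)\le nI(A;B)+\phi(n,K)+O(\log\log n).$$

*Proof.* Put $s\equiv\max\{1,\lfloor K\rfloor-1\}$, so that $s\ge(1+K)/4$. Let $\Lambda$ be $-\log\mu(B^n|A^n)$ rounded down to a multiple of $s$. The integer $\Lambda/s$ has mean absolute deviation $O(1+\sqrt n/s)$. Hence $H(\Lambda)\le\phi(n,K)+c$.

Let $f$ be a uniformly random function from $\mathcal B^n$ to sufficiently long bit strings. Let $C$ consist of $f$, $\Lambda$, and the first $\Lambda$ bits of $f(B^n)$. We have three estimates.

- Since $f$ is independent of $(A^n,B^n)$, we have $I(A^n;C|B^n)\le H(\Lambda)$.
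- Compare the law of $C$ given $(A^n,f)$ with the law in which $\Lambda$ has its marginal distribution and the hash bits are uniform. Jensen's inequality gives
$$I(A^n;C)\le H(\Lambda)+E\log\big[2^\Lambda\mu(B^n|A^n)+1\big]\le H(\Lambda)+1 .$$
- Given $A^n$, at most $2^{\Lambda+s}$ sequences have the same $\Lambda$. Each wrong one has the same hash bits with probability $2^{-\Lambda}$. Hence $H(B^n|A^n,C)\le s+1$.

Apply (F4) to $(A^n,C)$ to obtain $T$, and draw $B^n$ from its conditional law given $(A^n,C)$. Then $H(B^n|A^n,T)=H(B^n|A^n,C)\le s+1$, and
$$\begin{aligned}I(A^n;B^n|T)&\le H(C|T)+I(A^n;B^n|C)\\&\le I(A^n;B^n)+I(A^n;C|B^n)+\log(I(A^n;C)+1)+4 .\end{aligned}$$
This proves the lemma for $K\ge2$.

If $K<2$, also append to $T$ the randomness used to draw $B^n$. Then $B^n$ is a function of $(A^n,T)$, and the mutual information grows by at most $s+1=2$. ∎

Let $(T_0,W_{\mathcal I},r_{\mathcal I})$ witness $p$. By hypothesis, $R_i\ge H(W_i|T_0)-r_i$. Condition (3) defines a polymatroid. So $r_{\mathcal S}$ is dominated by a convex combination of the vertices $r_i=H(W_i|X_{\mathcal S},W_{<i},T_0)$, where $<$ ranges over the orderings of $\mathcal S$.

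By convexity, it suffices to treat a fixed value of $T_0$, fixed orderings, and the rates
$$R_i=I(X_{\mathcal S},W_{<i};W_i).$$
We generate the variables one after another, as in successive quantization [13]. Use Lemma 2 with $A=(X_{\mathcal S},W_{<i})$, $B=W_i$, $K=\kappa/|\mathcal I|^2$, and independent variables $T_i$. Put $T\equiv(T_i)_{i\in\mathcal I}$ and $nr_i'\equiv H(W_i^n|X_{\mathcal S}^n,W_{<i}^n,T)$.

The numbers $r_i'$ satisfy (3) by the chain rule. Moreover,
$$H(W_i^n|T)-nr_i'\le I(A^n;B^n|T_i)\le nR_i+\phi(n,\kappa)+O(\log\log n).$$
Subadditivity of entropy gives (4) at the increased rates. Each $H(W_i^n|X_{\mathcal S}^n,T)$ is at most $H(W^n_{\mathcal S}|X_{\mathcal S}^n,T)\le|\mathcal I|K$, so (5) holds. The distortions are unchanged. ∎

### D. Direct Parts of Theorems 3 and 4

*Theorem 3, part 1.* Take a law attaining $D^{\rm co}$. Write $X$ as a function of $(Z_1,Z_2,N)$, where $N$ is finite and independent of $(Z_1,Z_2)$. Put $W_1=Z_1$, $W_2=(Z_2,N)$, $r_1=H(W_1|X)$, and $r_2=H(W_2|X,W_1)$.

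The variables $W_1,W_2$ are independent and together determine $X$. The required rates are therefore $I(X;Z_1)=R_1^*$ and $I(X,W_1;W_2)=H(X|Z_1)=R_2^*$. Hence $p^*\in\mathcal R_1(\infty)$, and Theorem 2 gives the upper bound.

*Theorem 3, part 2.* Take a law attaining $D^{\rm in}$, and draw $Z_1^n$ and $Z_2^n$ through conditionally independent memoryless channels. Let $M$ be a Slepian–Wolf encoding of $X^n$ for the side information $(Z_1^n,Z_2^n)$. Put $W_1=Z_1^n$ and $W_2=(Z_2^n,M)$.

This gives a point of $\mathcal R_n(0)$ with $R_1=R_1^*$, side distortions $(D_1,D^{\rm in})$, and central distortion $o(1)$. Its second rate is at most
$$I(X;Z_2)+H(X|Z_1,Z_2)+o(1)=R_2^*+o(1),$$
because independence and the Markov chain give $I(X;Z_2)=I(X;Z_2|Z_1)$. Time-share this point with the point of part 1 for $\kappa=0$, giving the latter the weight $\min\{1,2\theta\}$.

*Theorem 4.* Let $(Z_1,Z_2)$ be the two bits of the output of $F$. They are independent, and each is wrong with probability $2D/3$. Taking $W_i=Z_i^n$ achieves, in $\mathcal R_n(\infty)$, the sum rate
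$$I(X;Z_1)+I(X,Z_1;Z_2)=I(X;Z_1,Z_2)=R(D).$$
For $\kappa=0$, use Lemma 2 with $K=0$ to make $W_1$ a function of $(X^n,T)$. Draw $W_2$ memorylessly from $(X^n,W_1)$. Only $R_1$ increases, by at most $[\frac12\log n+O(\log\log n)]/n$. ∎

## VII. Proof of Theorem 5

Put $L\equiv\log n$. We may assume that $\Delta\le L$. In this section constants may depend on $\varepsilon$. Write $\Pi\equiv\Pi_{XAZ}$ and $\Xi\equiv(X^n,A^n,\Pi)$.

*Step 1: Revealing a few outputs.* This step is a variant of the wringing technique [10]. Since $H(\Pi)\le cL$,
$$E\log\frac{\mu(W|\Xi,U)}{Q(W|X^n,U)}\le I(W;A^n,\Pi|X^n,U)+\Delta\le\beta+cL .$$

Let $m\equiv\lceil(\beta+cL)L^2\rceil$, and choose positions $l_1,\dots,l_m$ independently and uniformly. By data processing, the same bound holds with $W$ replaced by $(Z_{l_1},\dots,Z_{l_m})$. Expand this divergence by the chain rule and average over the positions. It follows that there are $t<m$ and fixed positions $l_1,\dots,l_t$ such that $S\equiv(U,Z_{l_1},\dots,Z_{l_t})$ satisfies
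$$\frac1n\sum_{l=1}^nE\,\mathrm{KL}\big(\mu_{Z_l|\Xi S}\,\|\,Q_{Z_l|X^nS}\big)\le\frac1{L^2}.\tag{13}$$

The type $\Pi$ is a function of $\Xi$, so it equals its own conditional expectation:
$$\Pi(x,a,z)=\frac1n\sum_{l:\,(X_l,A_l)=(x,a)}\mu(Z_l=z|\Xi,S).$$
Define
$$\omega\equiv\frac1n\sum_{l=1}^n\big\|Q_{Z_l|X^nS}-F(\cdot|X_l)\big\|,$$
which is a function of $(X^n,S)$. Then
$$\|\Pi-\Pi_{XA}\circ F\|\le\omega+\frac1n\sum_{l=1}^n\big\|\mu_{Z_l|\Xi S}-Q_{Z_l|X^nS}\big\| .$$
By (13) and Pinsker's inequality, the last term has mean at most $2/L$. Hence
$$\tau\le\mu(\omega>\varepsilon/2)+c/L .\tag{14}$$

*Step 2: Confining a likelihood ratio.* Put $g_s(x^n)\equiv Q(x^n|s)/P^n(x^n)$. Then
$$\log g_S(X^n)=\log\frac{\mu(X^n|S)}{P^n(X^n)}-\log\frac{\mu(X^n|S)}{Q(X^n|S)} .$$
The first logarithm has mean $I(X^n;S)\le\beta+m\log|\mathcal Z|$. The second has mean at most $\Delta$. By (F1),
$$E|\log g_S(X^n)|\le c(1+\beta)L^3 .$$
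Take $\Gamma\equiv c(1+\beta)L^4\ge1$, and define the event
$$\mathcal E\equiv\{\omega>\varepsilon/2,\ |\log g_S(X^n)|\le\Gamma\}.$$
By (14) and Markov's inequality, $\mu(\mathcal E)\ge\tau-c/L$.

*Step 3: Changing the measure.* The variable $S$ is a function of $W$. So under $Q$, given $S=s$, the sequence $X^n$ is still drawn from $V^n(\cdot|Z^n)$. Apply Lemma 3 in Appendix B for each $s$. Together with the Cauchy–Schwarz and Markov inequalities, it gives $Q(\mathcal E)\le c\Gamma/\sqrt n$. Since also $Q(\mathcal E)\le1$,
$$\log\frac1{Q(\mathcal E)}\ge\phi(n,\beta)-4\log L-c .$$
By (F2) and $\phi(n,\beta)\le L$, we conclude that
$$\Delta+1\ge\mu(\mathcal E)\,\phi(n,\beta)-4\log L-c\ge\tau\phi(n,\beta)-4\log L-c .\qquad∎$$

## Appendix

### A. Standard Facts

**(F1)** For distributions $\mu,\nu$, we have $E_\mu(\log\frac\nu\mu)^+\le1$. Hence $E_\mu|\log\frac\mu\nu|\le\mathrm{KL}(\mu\|\nu)+2$. This follows from $\log t\le t$.

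**(F2)** For any event $\mathcal E$, data processing gives $\mu(\mathcal E)\log\frac1{\nu(\mathcal E)}\le\mathrm{KL}(\mu\|\nu)+1$.

**(F3)** Suppose that under $\nu$, conditionally on some variable, $\Theta$ is an average of $n$ independent centered terms with values in $[-1,1]$. Then
$$E_\mu|\Theta|\le2\sqrt{(\mathrm{KL}(\mu\|\nu)+1)/n}.$$
Indeed, $E_\nu e^{t|\Theta|}\le2e^{t^2/(2n)}$ by Hoeffding's lemma. Apply the Donsker–Varadhan inequality and optimize over $t$. For types, we apply this to each entry.

**(F4)** (Strong functional representation lemma [4].) For any finite variables $(A,C)$, there is $T$ independent of $A$ such that $C$ is a function of $(A,T)$ and
$$H(C|T)\le I(A;C)+\log(I(A;C)+1)+4 .$$
We may take $T$ finite, by replacing it with the function $A\mapsto C$ that it determines.

**(F5)** (Hoffman [14].) Let $\mathsf M$ be a linear map. Suppose that the set of distributions $\nu$ on a fixed finite set with $\mathsf M\nu=\mathsf m$ is nonempty. Then every distribution $\nu$ is within distance $c\|\mathsf M\nu-\mathsf m\|$ of that set.

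### B. Anti-Concentration of the Likelihood Ratio

The next lemma is an anti-concentration estimate of the kind that appears in Talagrand's convolution problem [15]. Summing nonnegative contributions of edges that cross a level is also used there by Shaposhnikov [16]. We need a version near the level $g=1$, weighted by the deviation of the posterior from $F$.

**Lemma 3.** Let $P,q,V,F$ be as in Definition 1, and let $\nu$ be any distribution on $\mathcal Z^n$. For $\boldsymbol z\in\mathcal Z^n$ and $\boldsymbol x\in\mathcal X^n$, put
$$Q(\boldsymbol z,\boldsymbol x)\equiv\nu(\boldsymbol z)V^n(\boldsymbol x|\boldsymbol z),\quad g(\boldsymbol x)\equiv\frac{Q(\boldsymbol x)}{P^n(\boldsymbol x)},\quad \pi_l(z|\boldsymbol x)\equiv Q(Z_l=z|\boldsymbol x).$$
For every $\Gamma\ge1$,
$$\sum_{\boldsymbol x:\,|\log g(\boldsymbol x)|\le\Gamma}Q(\boldsymbol x)\,\frac1n\sum_{l=1}^n\|\pi_l(\cdot|\boldsymbol x)-F(\cdot|x_l)\|^2\le\frac{c\,\Gamma}{\sqrt n},$$
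where $c$ depends only on $(q,V)$.

*Proof.* Let $\boldsymbol x^{l,a}$ be $\boldsymbol x$ with its $l$-th letter replaced by $a$. Define
$$\mathcal Lg(\boldsymbol x)\equiv\sum_{l=1}^n\sum_aP(a)\,[g(\boldsymbol x)-g(\boldsymbol x^{l,a})].$$
For $g_{\boldsymbol z}\equiv V^n(\cdot|\boldsymbol z)/P^n$, direct calculation gives
$$\mathcal Lg_{\boldsymbol z}(\boldsymbol x)=g_{\boldsymbol z}(\boldsymbol x)\sum_{l=1}^n\Big[1-\frac{P(x_l)}{V(x_l|z_l)}\Big].$$
Under $V^n(\cdot|\boldsymbol z)$, the summands are independent, bounded, and centered. Thus $E_{P^n}|\mathcal Lg_{\boldsymbol z}|\le c\sqrt n$. Since $g$ is a mixture of the $g_{\boldsymbol z}$,
$$E_{P^n}|\mathcal Lg|\le c\sqrt n .\tag{15}$$

Next, put
$$\rho_l(a|\boldsymbol x)\equiv\frac{g(\boldsymbol x^{l,a})}{g(\boldsymbol x)}=\sum_z\pi_l(z|\boldsymbol x)\frac{V(a|z)P(x_l)}{P(a)V(x_l|z)} .\tag{16}$$
This ratio lies in $[1/M,M]$ for a constant $M\ge1$. Let $\psi$ be $\log g$ clipped to the interval $[-\Gamma-\log M,\ \Gamma+\log M]$. Exchanging the roles of $x_l$ and $a$ gives
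$$2E_{P^n}[\psi\,\mathcal Lg]=\sum_{\boldsymbol x,l,a}P^n(\boldsymbol x)P(a)\,[g(\boldsymbol x^{l,a})-g(\boldsymbol x)]\,[\psi(\boldsymbol x^{l,a})-\psi(\boldsymbol x)].$$

Every term is nonnegative, because $\psi$ is a nondecreasing function of $g$. If $|\log g(\boldsymbol x)|\le\Gamma$, neither value of $\psi$ is clipped. The product of the two brackets then equals $g(\boldsymbol x)(\rho_l-1)\log\rho_l$, which is at least $g(\boldsymbol x)(\rho_l-1)^2/M$. By (15),
$$\sum_{\boldsymbol x:\,|\log g(\boldsymbol x)|\le\Gamma}Q(\boldsymbol x)\sum_{l,a}P(a)\,[\rho_l(a|\boldsymbol x)-1]^2\le c\,\Gamma\sqrt n .\tag{17}$$

Finally, (16) and $P(a)=\sum_zq(z)V(a|z)$ give
$$P(a)\,[\rho_l(a|\boldsymbol x)-1]=\sum_zV(a|z)\,\frac{P(x_l)}{V(x_l|z)}\,[\pi_l(z|\boldsymbol x)-F(z|x_l)].$$
By linear independence, for each of the finitely many values of $x_l$, the right side is an injective linear function of $\pi_l-F$. Therefore
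$$\|\pi_l(\cdot|\boldsymbol x)-F(\cdot|x_l)\|^2\le c\sum_aP(a)\,[\rho_l(a|\boldsymbol x)-1]^2 .$$
Substituting this in (17) and dividing by $n$ proves the lemma. ∎

## References

[1] J. Muramatsu, "Distributed source coding, multiple description coding, and source coding with side information at decoders using constrained-random number generators," arXiv:2410.07939, 2024.

[2] A. El Gamal and T. M. Cover, "Achievable rates for multiple descriptions," *IEEE Trans. Inform. Theory*, vol. 28, no. 6, 1982.

[3] J. Østergaard, U. Erez, and R. Zamir, "Incremental refinements and multiple descriptions with feedback," arXiv:2011.02747, 2020.

[4] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, no. 11, 2018.

[5] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," arXiv:2401.16707, 2024.

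[6] G. Flamich, S. M. Sriramu, and A. B. Wagner, "The redundancy of non-singular channel simulation," arXiv:2501.14053, 2025.

[7] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part one: Known statistics," *IEEE Trans. Inform. Theory*, vol. 43, no. 1, 1997.

[8] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[9] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[10] R. Ahlswede, "The rate-distortion region for multiple descriptions without excess rate," *IEEE Trans. Inform. Theory*, vol. 31, no. 6, 1985.

[11] Z. Zhang and T. Berger, "New results in binary multiple descriptions," *IEEE Trans. Inform. Theory*, vol. 33, no. 4, 1987.

[12] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inform. Theory*, vol. 60, no. 11, 2014.

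[13] J. Chen, C. Tian, T. Berger, and S. S. Hemami, "Multiple description quantization via Gram–Schmidt orthogonalization," *IEEE Trans. Inform. Theory*, vol. 52, no. 12, 2006.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[15] M. Talagrand, "A conjecture on convolution operators, and a non-Dunford–Pettis operator on $L^1$," *Israel J. Math.*, vol. 68, 1989.

[16] A. Shaposhnikov, "Some remarks on Talagrand's convolution conjecture," arXiv:2609.11290, 2026.
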